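\documentclass[reqno,11pt]{amsart}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Iso}[1]{\mathcal{G}(#1)/{\cong}}
\newcommand*\diff{\mathop{}\!\mathrm{d}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\inj}{inj}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Jac}{Jac}
\DeclareMathOperator{\tv}{tv}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{ex}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{rmk}[theorem]{Remark}

\title[Isotopy types of random geometric complexes]{A short proof of the limit law for isotopy types of random geometric complexes}
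\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider the union of $n$ balls of radius $\alpha n^{-1/m}$ with independent uniform centres in a closed connected Riemannian $m$--manifold of volume one. Lerario and Mulas proved that the empirical distribution of the isotopy types of its components converges in probability, in total variation, to a deterministic measure supported on the Euclidean types, and that the Poisson model in $\R^m$ has the same limit. We give a short, self-contained proof. One application of bounded convergence computes the first two moments of the component counts in both models. It also gives an integral formula for the limit, from which the support can be read off.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Random geometric complexes}
Much of the literature on random geometric complexes is concerned with their Betti numbers \cite{Kah,YSA,GTT}; see \cite{BK} for a survey. A finer question is how the connected components are distributed among the possible shapes. Auffinger, Lerario and Lundberg \cite{ALL} answered it for homotopy types, and Lerario and Mulas \cite{LM} for isotopy types. The purpose of this paper is to give a simpler proof of the second result. We first recall the setting.

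Throughout, $M$ is a smooth, compact, connected Riemannian manifold without boundary, of dimension $m\geq1$ and volume one, and $\alpha>0$ is fixed. Choose $p_1,\ldots,p_n\in M$ independently and uniformly, and form the union of closed geodesic balls
\[
\U_n:=\bigcup_{i=1}^nB(p_i,r),\qquad r:=\alpha n^{-1/m}.
\]
With this radius the expected number of balls meeting a given one has a finite positive limit. This is known as the \emph{thermodynamic regime}.

\subsection{Isotopy classes of geometric complexes}
Two unions of balls are \emph{isotopic} if one can be deformed into the other, by moving the centres and changing the common radius, while the boundary spheres stay transversal (Definition \ref{def:iso}). Let $\Theta_n$ be the probability measure that records the isotopy class of a uniformly chosen component of $\U_n$. There is a Euclidean counterpart: put balls of radius $\alpha$ at the points of a unit intensity Poisson process in $\R^m$, and let $\Theta_R$ record the class of a uniformly chosen component among those inside the ball of radius $R$ about the origin.

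The main theorem of \cite{LM}, which is Theorem 4.2 there and Theorem \ref{thm:main} here, states that in total variation distance
\begin{equation}\label{eq:intro}
\Theta_R\xrightarrow[R\to\infty]{\mathbb P}\Theta
\qquad\text{and}\qquad
\Theta_n\xrightarrow[n\to\infty]{\mathbb P}\iota_*\Theta .
\end{equation}
Here $\Theta$ depends only on $m$ and $\alpha$ and charges every class of connected Euclidean complexes. The map $\iota$, which is implicit in \cite{LM}, places a very small copy of a Euclidean complex in $M$.

\subsection{A direct computation}
The proof in \cite{LM}, the only one we know of, follows \cite{ALL} and adapts methods developed for nodal sets of random waves \cite{NS,SW}. The Poisson model is handled by an integral geometry sandwich and the ergodic theorem. The sample in a ball of radius $Rn^{-1/m}$ is then compared with the Poisson process in a double limit, and a second sandwich assembles this local information on $M$. Separate arguments show that no mass escapes to infinity and that every class has positive mass.

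We use none of these steps. A given set of $k$ balls with connected union is a component exactly when no other centre lies within distance $2r$ of their centres, and this event has an explicit probability. The first two factorial moments of a component count are therefore finite-dimensional integrals, which have the same asymptotic form in the two models. Their limits follow from bounded convergence. We find that the mass of a class $w$ with $k$ balls is proportional to
\[
c_w=\frac{\alpha^{m(k-1)}}{k!}\int_{Y_w}\exp\Big(-\alpha^m\vol\bigcup_{i=1}^kB(y_i,2)\Big)\diff y ,
\]
where $Y_w$ is the set of configurations with $y_1=0$ whose unit balls form a complex of class $w$. This number is positive because $Y_w$ is open. No mass escapes because $n$ balls form at most $n/K$ components of more than $K$ balls.

Apart from basic integration theory and Riemannian geometry, we quote only Sard's theorem and the Mecke formula. We do not revisit the spectral results of \cite{LM}.

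\begin{rmk}[Related work on component counts]
The probabilistic ingredients are classical. Penrose \cite[Chapter 3]{Pen} counts components of Euclidean random geometric graphs by rescaling around one vertex and computing the probability of isolation. The analogue of $c_w$ for clusters of a given size is well known, see \cite[(2.11)]{PYa}, and Owada and Thomas \cite{OT} use such integrals for \v Cech complexes. Obtaining a second moment from two distant typical points is the idea behind the weak laws of Penrose and Yukich \cite{PY03}. Their extension to submanifolds of Euclidean space \cite{PY13} concerns rotation invariant functionals of the embedded sample and leaves geodesic distance aside. Our contribution is to show that this elementary method, combined with one geometric lemma, proves all of \eqref{eq:intro} together with the description of the support.
\end{rmk}

\begin{rmk}[Related work on rescaling]
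The geometric lemma is Lemma \ref{lem:zoom}. Its counterpart for the combinatorics of the cover is \cite[Proposition 2.3]{ALL}, which is also proved by compactness. The fact that isotopy classes are open is observed and used in \cite{LM}.
\end{rmk}

\subsection*{Structure of the paper}
Section \ref{sec:geo} contains the deterministic geometry and constructs $\iota$. Section \ref{sec:random} puts the two random models in a common form. In Section \ref{sec:measures} we state the theorem precisely and prove it.

\section{Geometric complexes}\label{sec:geo}

We write $X$ for either $M$ or $\R^m$, with distance $d$ and injectivity radius $\inj(X)\in(0,\infty]$. Recall that $d^2$ is smooth on the set where $d<\inj(X)$. For $p=(p_1,\ldots,p_k)\in X^k$ and $r>0$ put
\[
\U(p,r):=\bigcup_{i=1}^kB(p_i,r).
\]
When $r<\inj(X)$ we call this union, together with its radius and its unordered centres, a \emph{geometric complex}. Its \emph{graph} joins $i\ne j$ when their balls meet, that is, when $d(p_i,p_j)\le2r$. The components of the complex correspond to those of the graph.

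\begin{definition}[Isotopy classes]\label{def:iso}
The complex $\U(p,r)$ is \emph{degenerate} if there are a point $z\in X$ and a nonempty set $J\subset\{1,\ldots,k\}$ such that
\begin{equation}\label{eq:deg}
\text{the functions $d(\cdot,p_i)^2$, $i\in J$, equal $r^2$ at $z$ and have linearly dependent differentials at $z$.}
\end{equation}
Two nondegenerate complexes are \emph{isotopic} if, for some ordering of their centres, they are joined by a continuous path $(p(s),r(s))$ of nondegenerate complexes. We denote by $\Iso X$ the set of isotopy classes of connected nondegenerate complexes.
\end{definition}

This is rigid isotopy in the form given in \cite[Remark 2.6]{LM}. The centres of a nondegenerate complex are distinct, so it makes no difference whether one moves them along paths or by an ambient isotopy.

\begin{lem}\label{lem:generic}
Fix $k\geq1$.
\begin{enumerate}
\item The nondegenerate pairs $(p,r)$ form an open subset of $X^k\times(0,\inj(X))$.
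\item For each $r\in(0,\inj(X))$, almost every $p\in X^k$ is nondegenerate.
\item In a nondegenerate complex, $d(p_i,p_j)\neq2r$ for all $i,j$.
\end{enumerate}
In particular, isotopy classes are open, there are countably many of them, and isotopic complexes have isomorphic graphs.
\end{lem}

\begin{proof}
(1) Along a convergent sequence of degenerate pairs, pass to a subsequence on which $J$ is constant and $z$ converges. Condition \eqref{eq:deg} passes to the limit.

(2) Fix $J$. The map $(z,p)\mapsto(d(z,p_i)^2)_{i\in J}$ is a submersion near the set $Z$ where all its coordinates equal $r^2$, because moving $p_i$ towards $z$ changes only the $i$th coordinate. Thus $Z$ is a manifold, and \eqref{eq:deg} says that $(z,p)$ is a critical point of the projection $Z\to X^k$. By Sard's theorem the critical values have measure zero.

(3) Otherwise the two spheres are tangent at the midpoint of a minimizing geodesic from $p_i$ to $p_j$.
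\end{proof}

We now compare $M$ with $\R^m$ at small scales. Fix a connected component $F$ of the bundle of orthonormal frames of $M$. It is a compact connected manifold that projects onto $M$. We view a frame $u\in F$ at $x$ as a linear isometry $\R^m\to T_xM$ and put
\[
e_{u,r}(a):=\exp_x(r\,ua),\qquad a\in\R^m .
\]
We apply $e_{u,r}$ to tuples coordinatewise. For fixed $L$ and small $r$, it maps $B(0,L)$ diffeomorphically onto $B(x,rL)$. Moreover, as $r\to0$,
\begin{equation}\label{eq:flat}
r^{-2}d\big(e_{u,r}(a),e_{u,r}(b)\big)^2\to|a-b|^2\ \text{ in }C^1,
\qquad r^{-m}\Jac e_{u,r}(a)\to1,
\end{equation}
uniformly in $u\in F$ and $a,b\in B(0,L)$. Indeed, in normal coordinates the metric is Euclidean at the origin. Hence the volume density is $1$ there, and the smooth function $(a,b)\mapsto d(\exp_xua,\exp_xub)^2$ has second order Taylor polynomial $|a-b|^2$ at $(0,0)$. Taylor's theorem gives \eqref{eq:flat}, uniformly because $F$ is compact.

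\begin{lem}[Rescaling]\label{lem:zoom}
There is a map $\iota:\Iso{\R^m}\to\Iso M$ with the following property. Let $\U(y,1)$ be a nondegenerate complex in $\R^m$. For all sufficiently small $r$ and all $u\in F$, the complex $\U(e_{u,r}(y),r)$ is nondegenerate and has the same graph as $\U(y,1)$; if it is connected, its class is $\iota[\U(y,1)]$. Moreover,
\begin{equation}\label{eq:vol}
r^{-m}\vol\U(e_{u,r}(y),2r)\xrightarrow[r\to0]{}\vol\U(y,2).
\end{equation}
\end{lem}

\begin{proof}
We claim that there are a ball $V$ around $y$ and an $r_0>0$ such that $\U(e_{u,r}(y'),r)$ is nondegenerate for all $(y',u,r)\in V\times F\times(0,r_0)$. If not, \eqref{eq:deg} holds along a sequence with $y'\to y$ and $r\to0$, at points $z=e_{u,r}(a)$ with $|a|\le1+\max_i|y'_i|$. Pass to a subsequence on which $J$ is constant and $a$ converges. By \eqref{eq:flat}, the limit of $a$ satisfies \eqref{eq:deg} for $\U(y,1)$, a contradiction.

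Since $V\times F\times(0,r_0)$ is path connected, all these complexes are isotopic. Thus, for small $r$, the class of $\U(e_{u,r}(y),r)$ is independent of $u$ and $r$, and is a locally constant function of $y$. By dilation, every Euclidean class has a representative of radius $1$, and every isotopy between two such representatives can be made to have constant radius $1$. So this function depends only on the class of $\U(y,1)$. The graphs agree for small $r$ by \eqref{eq:flat} and Lemma \ref{lem:generic}(3), so connected classes go to connected classes. This defines $\iota$.

Finally, let $0<\varepsilon<1$. By \eqref{eq:flat}, for small $r$ the set $\U(e_{u,r}(y),2r)$ lies between the images under $e_{u,r}$ of $\U(y,2-\varepsilon)$ and $\U(y,2+\varepsilon)$. The limit of the Jacobian now gives \eqref{eq:vol}.
\end{proof}

\begin{rmk}\label{rmk:iota}
In \cite[Remark 2.9]{LM}, Euclidean classes are regarded as classes in $M$; the map $\iota$ makes this precise. We do not assume that it is injective. For instance, if $M$ is not orientable, then $F$ contains all frames, and $\iota$ identifies each class with its mirror image.
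\end{rmk}

\section{Random geometric complexes (thermodynamic regime)}\label{sec:random}

We describe both models by a space $X$, an open window $W\subset X$ of volume one, and a random set $P\subset X$ of centres with $\E\,\#(P\cap W)=n$. In both, the balls have radius $r=\alpha n^{-1/m}$, so that
\[
nr^m=\lambda:=\alpha^m .
\]

\begin{definition}[Riemannian case]
Here $X=W=M$, and $P$ consists of $n$ independent uniform points. We take $n$ large enough that $r<\inj(M)$. We fix a Borel choice of frames $x\mapsto u_x\in F$, using finitely many local sections, and write $e_{x,r}:=e_{u_x,r}$.
\end{definition}

\begin{definition}[Euclidean Poisson case]
Put $n:=\vol B(0,R)$ and dilate the Poisson model of the introduction by $n^{-1/m}$, which changes no isotopy class. Then $X=\R^m$, the set $P$ is a Poisson process of intensity $n$, and $W$ is the open ball of volume one about the origin. Here we put $e_{x,r}(a):=x+ra$ and let $\iota$ stand for the identity, so that \eqref{eq:flat} and Lemma \ref{lem:zoom} hold trivially.
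\end{definition}

By Lemma \ref{lem:generic}(2), almost surely every finite subfamily of the balls is nondegenerate. For $A\subset\Iso X$, let $\N(A)$ be the number of components of $\bigcup_{p\in P}B(p,r)$ that are contained in $W$ and have class in $A$.

Call a tuple $p$ of distinct points of $P$ \emph{isolated} if $\U(p,2r)$ contains no other point of $P$, and put $v(p):=\vol\U(p,2r)$.

\begin{lem}\label{lem:isolated}
Fix $\ell\geq1$. In both models, for Borel functions $h:X^\ell\to\{0,1\}$,
\[
\E\sum_{p\in P^\ell\ \mathrm{isolated}}h(p)=(1+o(1))\,n^\ell\int_{X^\ell}h(p)\,e^{-nv(p)}\diff p
\qquad(n\to\infty),
\]
where the $o(1)$ is uniform in $h$.
\end{lem}

\begin{proof}
In the Riemannian case the expectation equals
\[
n(n-1)\cdots(n-\ell+1)\int_{X^\ell}h(p)\,(1-v(p))^{n-\ell}\diff p .
\]
Since $v(p)=O(1/n)$ uniformly in $p$, we have $(1-v(p))^{n-\ell}=(1+o(1))e^{-nv(p)}$ uniformly as well.

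In the Poisson case the formula holds with no error term. This follows from the Mecke formula \cite[Theorem 4.4]{LP}: for measurable $f\geq0$, the expected sum of $f(p,P)$ over $\ell$--tuples of distinct points of $P$ is $n^\ell\int\E f(p,P\cup\{p_1,\ldots,p_\ell\})\diff p$.
\end{proof}

\section{Random measures}\label{sec:measures}

For a signed measure $\mu$ on a countable set put $\|\mu\|:=\sum_w|\mu(w)|$. The total variation distance between probability measures is $d_{\tv}(\mu,\mu')=\sup_A|\mu(A)-\mu'(A)|=\frac12\|\mu-\mu'\|$. The measures $\Theta_n$ and $\Theta_R$ of the introduction are $\N/\|\N\|$ in the Riemannian and in the Poisson case respectively. If $\N=0$, we let $\Theta_R$ be any fixed probability measure.

\begin{definition}
For a class $w\in\Iso{\R^m}$ with $k$ balls, put
\begin{equation}\label{eq:cw}
Y_w:=\big\{y\in\{0\}\times(\R^m)^{k-1}:\U(y,1)\in w\big\},\qquad
c_w:=\frac{\lambda^{k-1}}{k!}\int_{Y_w}e^{-\lambda\vol\U(y,2)}\diff y .
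\end{equation}
Here $\diff y=\diff y_2\cdots\diff y_k$, which is a unit point mass if $k=1$.
\end{definition}

\begin{theorem}\label{thm:main}
Let $M$ be a closed connected Riemannian $m$--manifold of volume one, and let $\alpha>0$. Then $\beta:=\sum_wc_w$ lies in $(0,1]$, and the probability measure $\Theta:=\beta^{-1}\sum_wc_w\delta_w$ has the following properties.
\begin{enumerate}
\item $\E\,d_{\tv}(\Theta_n,\iota_*\Theta)\to0$ as $n\to\infty$, and $\E\,d_{\tv}(\Theta_R,\Theta)\to0$ as $R\to\infty$. In particular, both limits hold in probability.
\item $\supp\Theta=\Iso{\R^m}$, and hence $\supp\iota_*\Theta=\iota(\Iso{\R^m})$.
\end{enumerate}
\end{theorem}

The proof is in Section \ref{sec:proof}. Pushing forward does not increase $d_{\tv}$. Hence also $\iota_*\Theta_R\to\iota_*\Theta$, and we obtain \cite[Theorem 4.2]{LM} with all measures on $\Iso M$. For the same reason we have the next corollary, which is the step used in \cite{LM} to pass to homotopy types and to skeleta of \v Cech complexes.

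\begin{cor}
For every map $\psi$ from $\Iso M$ to a set, $\psi_*\Theta_n$ converges in probability, in total variation, to $(\psi\circ\iota)_*\Theta$. The support of the limit is the image of $\psi\circ\iota$.
\end{cor}

\begin{ex}
The class of a single ball has $c_w=\exp(-\vol B(0,2\alpha))$. For $m=1$ there is one class with two balls, and
\[
c_w=\frac\alpha2\int_{-2}^2e^{-\alpha(4+|s|)}\diff s=e^{-2\alpha}(1-e^{-2\alpha})e^{-2\alpha}.
\]
As expected, this is the probability that three consecutive gaps of a Poisson process are longer, shorter and longer than $2\alpha$.
\end{ex}

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:proof}
We treat both models at once. On $\Iso X$ consider the measures
\[
\nu_n:=\frac1n\,\N\qquad\text{and}\qquad\nu:=\sum_{w\in\Iso{\R^m}}c_w\,\delta_{\iota(w)} .
\]
Let $A_k\subset\Iso X$ be the set of classes with $k$ balls.

\subsubsection{Components with a given number of balls}

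\begin{prop}\label{prop:moments}
For every $k\geq1$ and every $A\subset A_k$, the number $\nu(A)$ is finite and $\nu_n(A)\to\nu(A)$ in $L^2$.
\end{prop}

\begin{proof}
The centres of a connected complex with $k$ balls of radius $r$ lie within distance $2kr$ of the first centre. Hence $Y:=\bigcup_{\iota(w)\in A}Y_w$ is contained in the bounded set $Q:=\{0\}\times B(0,2k)^{k-1}$, and
\begin{equation}\label{eq:nuA}
\nu(A)=\frac{\lambda^{k-1}}{k!}\int_Q\mathbf 1_Y(y)\,e^{-\lambda\vol\U(y,2)}\diff y<\infty .
\end{equation}

Put $S_1:=\N(A)$ and $S_2:=\N(A)(\N(A)-1)$, and fix $j\in\{1,2\}$. For $p=(p^1,\ldots,p^j)\in(X^k)^j$, let $h(p)=1$ if the complexes $\U(p^i,r)$ are pairwise disjoint, lie in $W$ and belong to classes in $A$, and let $h(p)=0$ otherwise. When the entries of $p$ are in $P$, such complexes are all components exactly when $p$ is isolated. The centres of each component can be ordered in $k!$ ways, so
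\[
(k!)^jS_j=\sum_{p\in P^{jk}\ \mathrm{isolated}}h(p).
\]
Apply Lemma \ref{lem:isolated} and substitute $p^i=e_{x_i,r}(y^i)$, with $x_i\in W$ and $y^i\in Q$. That is, fix the first centre $x_i$ of each complex and write the others in rescaled normal coordinates around it. For small $r$ this substitution is injective and covers every $p$ with $h(p)=1$. By \eqref{eq:flat},
\[
n^k\diff p^i=(1+o(1))\,n\,\lambda^{k-1}\diff x_i\diff y^i
\]
uniformly. Therefore
\begin{equation}\label{eq:key}
\frac{\E S_j}{n^j}=(1+o(1))\Big(\frac{\lambda^{k-1}}{k!}\Big)^{j}\int_{W^j}\int_{Q^j}h(p)\,e^{-nv(p)}\diff y\diff x .
\end{equation}

The integrand is at most $1$, and the domain is fixed and has finite measure. For almost every $(x,y)$ the points $x_i$ are distinct and, by Lemma \ref{lem:generic}(2) and translation invariance, the complexes $\U(y^i,1)$ are nondegenerate. Fix such an $(x,y)$. For small $r$ the sets $\U(p^i,2r)\subset B(x_i,(2k+2)r)$ are pairwise disjoint and lie in $W$. Lemma \ref{lem:zoom} then gives
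\[
h(p)\to\prod_{i=1}^j\mathbf 1_Y(y^i),\qquad
nv(p)=\lambda\sum_{i=1}^jr^{-m}\vol\U(p^i,2r)\to\lambda\sum_{i=1}^j\vol\U(y^i,2).
\]
Since $\vol W=1$, bounded convergence in \eqref{eq:key}, together with \eqref{eq:nuA}, shows that $\E S_j/n^j\to\nu(A)^j$. Hence
\[
\E\big(\nu_n(A)-\nu(A)\big)^2=\frac{\E S_2+\E S_1}{n^2}-2\nu(A)\frac{\E S_1}{n}+\nu(A)^2\to0 .\qedhere
\]
\end{proof}

\subsubsection{Summing over all classes}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Each $Y_w$ is nonempty, and open by Lemma \ref{lem:generic}(1). So $c_w>0$ for every $w$. This gives $\beta>0$ and, once we know that $\beta$ is finite, statement (2).

Distinct components have distinct centres, and $W$ contains $n$ centres on average. Thus
\begin{equation}\label{eq:mass}
\sum_{k\geq1}k\,\E\nu_n(A_k)\le1 .
\end{equation}
By Proposition \ref{prop:moments} and Fatou's lemma, $\beta=\sum_k\nu(A_k)\le1$. Also by \eqref{eq:mass}, for every $K$ we have $\E\|\nu_n\|\le\sum_{k\le K}\E\nu_n(A_k)+1/K$. Letting $n\to\infty$ and then $K\to\infty$ gives $\limsup_n\E\|\nu_n\|\le\beta$.

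As in Scheff\'e's lemma, we now use $|t|=t+2(-t)_+$ to write
\[
\E\|\nu_n-\nu\|=\big(\E\|\nu_n\|-\beta\big)+2\sum_{w\in\Iso X}\E\big(\nu(w)-\nu_n(w)\big)_+ .
\]
Each term of the sum tends to zero by Proposition \ref{prop:moments} and is at most $\nu(w)$, which is summable. Hence $\E\|\nu_n-\nu\|\to0$.

It remains to normalize. If $\nu_n\neq0$, the triangle inequality through $\nu_n/\beta$ gives
\[
d_{\tv}\Big(\frac{\nu_n}{\|\nu_n\|},\frac\nu\beta\Big)
\le\frac{\big|\beta-\|\nu_n\|\big|+\|\nu_n-\nu\|}{2\beta}
\le\frac{\|\nu_n-\nu\|}{\beta}.
\]
If $\nu_n=0$, the last bound equals $1$ and so holds for any choice of $\Theta_R$. Since $\nu/\beta$ is $\iota_*\Theta$ in the Riemannian case and $\Theta$ in the Poisson case, taking expectations proves (1).
\end{proof}

\begin{rmk}
Connectedness of $M$ serves only to have a single map $\iota$. If $M$ has components $M_a$, with maps $\iota_a$, then the set $Y$ in the limit of \eqref{eq:key} depends on the component containing $x_i$. The same proof shows that $\Theta_n$ converges to $\sum_a\vol(M_a)\,(\iota_a)_*\Theta$.
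\end{rmk}

\end{document}
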